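# Counting Weak Factors in High-Dimensional Vector Autoregression with Overlapping Response and Predictor Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank selection for a $p$-dimensional reduced-rank vector autoregression with $T$ observations is usually justified under the condition $T\sigma^2\gg p$, where $\sigma$ is the size of the weakest factor. This article shows that the requirement drops by a power of $p$ when the response and predictor spaces overlap and at least one factor is strong. For almost every orientation of the factors within the two spaces, the rank can be determined if and only if $T\sigma^2\gg p^{1-1/(2J-1)}$. A positive number of common factors can be determined if and only if $T\sigma^2\gg p^{1-1/(2J)}$. The integer $J$ is explicit and is nonincreasing in the dimension of the overlap. In particular, a single weak factor is detectable at a dimension-free rate. One polynomial-time procedure attains both thresholds for Gaussian innovations with unknown covariance. The lower bounds hold for all procedures, and follow from a logarithmic Sobolev inequality and integration by parts on the orthogonal group.

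*Keywords*: Common factors, High-dimensional time series, Krylov subspace, Minimax testing, Rank selection, Weak factors

## 1 Introduction

A factor analysis of high-dimensional time series starts by choosing the number of factors. Consider the vector autoregressive (VAR) model

$$y_t=Ay_{t-1}+\varepsilon_t,\qquad 1\le t\le T,\tag{1.1}$$

where $A\in\mathbb R^{p\times p}$ has a small rank $r$. Its column space $\mathcal U$ is the response space, and its row space $\mathcal V$ is the predictor space. Wang, Zhang, Li and Tsay (2022) observed that the two may share a subspace of dimension $d$. These common factors reduce the number of parameters from about $2rp$ to about $(2r-d)p$, a saving of at most one half.

Their procedure first selects $r$ from estimated singular values, without using the relative position of $\mathcal U$ and $\mathcal V$, and then selects $d$. The consistency proof requires the weakest singular value to dominate $\sqrt{p/T}$, the operator norm of the estimation error. We ask whether the overlap between the two spaces makes weak factors easier to count.

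A small example suggests that it does. Let $e_1,e_2,e_3$ be unknown orthonormal vectors, and put

$$A=\tfrac12u_+v_+^\top+\sigma u_-v_-^\top,\qquad u_\pm=(e_1\pm e_2)/\sqrt2,\quad v_\pm=(e_1\pm e_3)/\sqrt2 .$$

Here $r=2$ and $d=1$. The strong factor reveals $u_+$ and $v_+$. Used on the opposite sides, these vectors pick up the weak factor, since $v_+^\top(\sigma u_-v_-^\top)u_+=\sigma/4$. This is a single coefficient, so one may hope to detect it once $\sigma\gg T^{-1/2}$. With more weak factors, several such steps are needed to reach them all.

The first contribution of this article is to identify the number of steps, called the depth $J$, and to compute it for almost every model with given response and predictor spaces; see Section 2. The second is a selection procedure, given in Section 3, which recovers $r$ when $T\sigma^2\gg p^{1-1/(2J-1)}$ and $d$ when $T\sigma^2\gg p^{1-1/(2J)}$. The third is to show in Section 4 that both conditions are necessary, with no logarithmic gap. Section 5 concludes, and the proofs are in the appendices.

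The scale $\sqrt{p/T}$ is standard in rank selection (Bunea, She and Wegkamp, 2011). It is the scale of the spectral phase transition for covariance matrices (Baik, Ben Arous and Péché, 2005) and autocovariance matrices (Li, Wang and Yao, 2017). Inference below or near the transition is studied by Johnstone and Onatski (2020) and Bykhovskaya, Gorin and Sodin (2025). Closest in spirit is Li (2025), who shows that correlation between the spikes of two matrices lowers the detection threshold by a constant factor. Recent optimality theory for shared subspaces (Agterberg, 2026; Song, Yang and Ma, 2026) concerns estimation of the subspaces themselves. To our knowledge, neither the polynomial gain in counting factors nor its exact exponent has been established before.

This work is also related to functional estimation from few samples. The scale $p^{1/2}$ is familiar from quadratic functionals (Verzelen and Gassiat, 2018), and the scales $p^{1-1/m}$ arise in the moment estimators of Kong and Valiant (2018). Moment matching is a standard source of lower bounds; see Fanizza, O'Donnell and Wadhwa (2026) for a recent use in spectrum estimation. Our integration by parts is a finite-rank version of the Schwinger–Dyson equations in Collins, Guionnet and Maurel-Segala (2009). We use it to compare the score functions of two mixtures, which gives the exact exponent.

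Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_{\rm F}$ is the Frobenius norm. For a matrix $M$, we write $\sigma_i(M)$, $\mathcal M(M)$ and $M^+$ for its $i$-th singular value, column space and pseudoinverse. The orthogonal projector onto $\mathcal S$ is $\Pi_{\mathcal S}$, and $\mathbb O^{p\times k}$ is the set of $p\times k$ matrices with orthonormal columns. Limits are taken as $p\to\infty$, with $T$ and $\sigma$ depending on $p$, and $a\gg b$ means $a/b\to\infty$. Constants $C$ do not depend on $p$, $T$ or $\sigma$.

## 2 Reduced-Rank VAR with Strong and Weak Factors

### 2.1 The model

**Assumption 1.** The process (1.1) is stationary, and the $\varepsilon_t$ are i.i.d. $N(0,\Sigma)$. There are constants $\bar r$, $\kappa\ge1$ and $\varrho<1$ such that $\operatorname{rank}(A)\le\bar r$, $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$, and $\|A^h\|\le\kappa\varrho^h$ for all $h\ge0$.

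We split the singular value decomposition of $A$ into a strong part and a weak part.

**Definition 1.** A *configuration* is a pair $(A_0,B)$ of $k\times k$ matrices such that $A_0\neq0$ has spectral radius less than one and $A_0^\top B=BA_0^\top=0$.

**Assumption 2.** For a fixed configuration, $A=F(A_0+\sigma B)F^\top$, where $F\in\mathbb O^{p\times k}$ is arbitrary and $0<\sigma\to0$.

No sparsity is imposed on $F$. We identify $A_0$ and $B$ with $FA_0F^\top$ and $FBF^\top$. We take $\kappa$ and $\varrho$ large enough that the bound on $\|A^h\|$ covers all sufficiently small perturbations of $A_0$.

There are $r_0=\operatorname{rank}(A_0)$ strong factors and $r-r_0=\operatorname{rank}(B)$ weak factors. With $\mathcal U_0=\mathcal M(A_0)$ and $\mathcal V_0=\mathcal M(A_0^\top)$, we have

$$\mathcal U=\mathcal U_0\oplus\mathcal M(B),\qquad \mathcal V=\mathcal V_0\oplus\mathcal M(B^\top).$$

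Let $U$ and $V$ be orthonormal bases of these spaces. The singular values $c_1\ge\dots\ge c_r$ of $U^\top V$ are the cosines of their canonical angles, and we set $c_{r+1}=0$. The common space $\mathcal C=\mathcal U\cap\mathcal V$ has dimension $d=\#\{i:c_i=1\}$.

We call $\delta=\operatorname{rank}(U^\top V)\geq d$ the *overlap dimension*. It equals $d$ when the response-specific and predictor-specific spaces are orthogonal.

### 2.2 Depth of the weak factors

Put $\mathcal K_{-1}=\{0\}$, and for $j\ge0$ define

$$\mathcal K_j=\mathcal U_j+\mathcal V_j,\qquad \mathcal U_{j+1}=\mathcal U_0+B\mathcal K_j,\qquad \mathcal V_{j+1}=\mathcal V_0+B^\top\mathcal K_j.\tag{2.1}$$

A *word* $w(B)$ of length $|w|$ is a product of $|w|$ factors, each equal to $B$ or $B^\top$. Thus $\mathcal K_j$ is the sum of the spaces $w(B)\mathcal K_0$ with $|w|\le j$.

**Definition 2.** The *depth* is $J=\min\{j:\mathcal U_j=\mathcal U,\ \mathcal V_j=\mathcal V\}$, with $\min\emptyset=\infty$. A configuration with $1\le J<\infty$ is *regular* if, with $\Pi_*=\Pi_{\mathcal K_{J-2}}$,

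- (R1) $B\Pi_*$, $\Pi_*B$ and $\Pi_*B\Pi_*$ have the same rank, and
- (R2) either $d=0$ or $\mathcal C\not\subset\mathcal U_{J-1}$.

The sum $\dim\mathcal U_j+\dim\mathcal V_j$ increases strictly until (2.1) stabilizes. A finite depth is therefore at most $2(r-r_0)$. If $\delta=0$ and $B\ne0$, then $J=\infty$.

Now fix $\mathcal U$ and $\mathcal V$. Every configuration with these spaces and $r_0$ strong factors has the form

$$A_0+\sigma B=UO_1\operatorname{diag}(s_1,\dots,s_{r_0},\sigma s_{r_0+1},\dots,\sigma s_r)\,O_2^\top V^\top,\tag{2.2}$$

where $O_1,O_2\in\mathbb O^{r\times r}$ and $s\in(0,\infty)^r$.

**Proposition 1.** *Suppose that $\delta\ge1$ and $1\le r_0<r$. For almost every $(O_1,O_2,s)$, with respect to Haar and Lebesgue measure, the pair in (2.2) is regular and has depth*

$$J=\min\{j:r_j=r\},\qquad\text{where}\quad r_{j+1}=\min\{r,\ r_j+\min(r_j,\delta)\}.\tag{2.3}$$

The number of factors reached thus doubles until it exceeds $\delta$, and then grows by $\delta$ at each step. In particular, $J=r-r_0$ when $\delta=1$, and $J=\lceil\log_2(r/r_0)\rceil$ when $\delta=r$.

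## 3 Rank and Common Dimension Selection

Let $q=2\bar r$ and $n=\lfloor T/(2q+8)\rfloor$. For $0\le i\le q+3$, let $\widehat A^{(i)}$ be the unrestricted least squares estimator computed from the block $y_{2in},\dots,y_{(2i+1)n}$. The procedure imitates (2.1), using a new block at each step.

**Algorithm 1** (with thresholds $\tau,\eta>0$).

1. Let $\widehat{\mathcal K}_0$ be the span of the leading $\bar r$ left and $\bar r$ right singular vectors of $\widehat A^{(0)}$.
2. For $i=1,\dots,q$, set $\widehat{\mathcal K}_i=\widehat{\mathcal K}_{i-1}+\widehat A^{(i)}\widehat{\mathcal K}_{i-1}+\widehat A^{(i)\top}\widehat{\mathcal K}_{i-1}$.
3. Let $Q$ be an orthonormal basis of $\widehat{\mathcal K}_q$ and let $\widehat S=Q^\top\widehat A^{(q+1)}Q$. Return $\widehat r=\#\{i:\sigma_i(\widehat S)>\tau/\sqrt T\}$.
4. Multiply the leading $\widehat r$ left and right singular vectors of $\widehat S$ by $Q$, obtaining $p\times\widehat r$ matrices $L$ and $M$. Form
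$$Z_i=\big[\widehat A^{(q+1+i)}M\ \ \ \widehat A^{(q+1+i)\top}L\big]\quad(i=1,2),\qquad \widehat G=\tfrac12(Z_1^\top Z_2+Z_2^\top Z_1).$$
5. Partition $\widehat G$ into $\widehat r\times\widehat r$ blocks. Let $\widehat c_i$ be the singular values of $\widehat G_{11}^{-1/2}\widehat G_{12}\widehat G_{22}^{-1/2}$, or zeros if a diagonal block is not positive definite. Return $\widehat d=\#\{i:\widehat c_i>1-\eta\}$.

The algorithm does not need $\Sigma$, $\sigma$, $r_0$ or $J$ as inputs. To describe its behavior, define

$$\beta=\min\{1,\sigma\sqrt{T/p}\},\qquad \lambda_m=p\beta^{2m}.$$

Then $\lambda_m\to\infty$ if and only if $T\sigma^2\gg p^{1-1/m}$.

Each step into the weak factors reduces the correlation with the true loadings by a factor $\beta$. After $J-1$ steps on each side, the $r$-th singular value of $Q^\top AQ$ is at least of order $\sigma\beta^{2J-2}$. Since $Q$ has a bounded number of columns, the noise in $\widehat S$ is only of order $T^{-1/2}$. Comparing the two gives the condition $\lambda_{2J-1}\to\infty$.

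## 4 Selection Consistency and Lower Bounds

### 4.1 Selection consistency

In this subsection we assume $T\ge C_0p$, where $C_0$ is a sufficiently large constant depending on $\bar r$, $\kappa$, $\varrho$ and, under Assumption 2, on $A_0$. The conclusions are uniform in $F$ and $\Sigma$.

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(i) For every $\alpha>0$ there is a constant $\tau_\alpha$ such that, for $\tau\ge\tau_\alpha$,*

$$\limsup_{p\to\infty}\ \sup_{A,\Sigma}\ \mathbb P\{\widehat r>\operatorname{rank}(A)\}\le\alpha,$$

*where the supremum is over all models satisfying Assumption 1.*

*(ii) Suppose also that Assumption 2 holds with $1\le J<\infty$. If $\lambda_{2J-1}\to\infty$ and $\tau^2=o(\lambda_{2J-1})$, then $\mathbb P(\widehat r\ge r)\to1$.*

By part (i), $\widehat r$ is a valid lower confidence bound for the rank whether or not the spaces overlap. Under the conditions of part (ii), it is consistent if also $\tau\to\infty$.

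**Theorem 2.** *Suppose that Assumptions 1 and 2 hold with $1\le J<\infty$, that $\lambda_{2J}\to\infty$, and that $\tau=\log p$. Then $\mathbb P(\widehat r=r)\to1$ and*

$$\max_{i\le r}|\widehat c_i-c_i|=O_P(\lambda_{2J}^{-1/2}).$$

*Hence $\mathbb P(\widehat d=d)\to1$ if $\eta\in(0,1-c_{d+1})$ is fixed, or if $\eta\to0$ and $\eta^2\lambda_{2J}\to\infty$.*

### 4.2 Lower bounds

Take $\Sigma=I$, and consider two configurations $(A_0,B)$ and $(A_0,B')$, padded with zeros to the same size. Their minimax testing error is

$$\mathcal R(B,B')=\inf_\psi\Big\{\sup_F\mathbb P_{B,F}(\psi=0)+\sup_F\mathbb P_{B',F}(\psi=1)\Big\}.$$

The test $\psi$ may depend on both configurations and on $\sigma$. The bounds below remain valid if it is also given the strong part $FA_0F^\top$. Write $\Pi_0=\Pi_{\mathcal K_0}$.

**Theorem 3.** *Let $T\ge p$, $\sigma\to0$ and $m\geq1$. Suppose that*

$$\Pi_0\,w(B)\,\Pi_0=\Pi_0\,w(B')\,\Pi_0\quad\text{for every word with }|w|<m.\tag{4.1}$$

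*If $\lambda_m=O(1)$, then $\liminf\mathcal R(B,B')>0$. If $\lambda_m\to0$, then $\mathcal R(B,B')\to1$.*

*Moreover, if $B\Pi_0=\Pi_0B=0$ and $T\sigma^2=o(p)$, then $\mathcal R(B,0)\to1$.*

The last statement covers $\delta=0$, so the usual scale cannot be improved without overlap. For overlapping spaces, the next theorem supplies the competing models.

**Theorem 4.** *Let $(A_0,B)$ be regular, with rank $r$, common dimension $d$ and depth $J$.*

*(i) Some configuration $(A_0,B')$ of rank less than $r$ satisfies (4.1) with $m=2J-1$.*

*(ii) If $d\ge1$, some configuration $(A_0,B')$ of rank $r$, depth $J$ and common dimension $d-1$ satisfies (4.1) with $m=2J$.*

### 4.3 The exact thresholds

**Corollary 1.** *Let $T\ge C_0p$, and fix a regular configuration of depth $J$. By Proposition 1, this covers almost every configuration with $\delta\ge1$ and $r_0<r$, with $J$ given by (2.3). Consistency below is uniform in $F$ and $\Sigma$.*

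*(i) The hypothesis $\operatorname{rank}(A)<r$, taken over all models in Assumption 1, can be tested consistently against this configuration if and only if*

$$T\sigma^2\gg p^{1-1/(2J-1)}.$$

*(ii) Suppose that $d\ge1$. The configuration can be distinguished consistently from each configuration with the same $A_0$, rank and depth but a different common dimension if and only if*

$$T\sigma^2\gg p^{1-1/(2J)}.$$

*Algorithm 1 attains both thresholds.*

Sufficiency follows from Theorems 1 and 2, with $\tau\to\infty$ slowly in (i). For necessity, apply Theorems 3 and 4 along a subsequence on which the relevant $\lambda_m$ is bounded.

**Table 1.** Critical order of $T\sigma^2$ for almost every model with one strong factor and orthogonal specific spaces, so that $\delta=d$.

| $r$ | $d$ | Depth $J$ | Rank | Common dimension |
|---|---|---|---|---|
| 2 | 1, 2 | 1 | $1$ | $p^{1/2}$ |
| 4 | 1 | 3 | $p^{4/5}$ | $p^{5/6}$ |
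| 4 | 2, 3, 4 | 2 | $p^{2/3}$ | $p^{3/4}$ |
| 8 | 1 | 7 | $p^{12/13}$ | $p^{13/14}$ |
| 8 | 2, 3 | 4 | $p^{6/7}$ | $p^{7/8}$ |
| 8 | 4, …, 8 | 3 | $p^{4/5}$ | $p^{5/6}$ |

With $d=0$ in this design, the weak factors are undetectable throughout the range $T\sigma^2=o(p)$. Common factors therefore change the exponent of $p$ in the selection problem.

**Remark 1.** By (2.3), $J=1$ exactly when $r-r_0\le\min(r_0,\delta)$. Up to $\min(r_0,\delta)$ weak factors can thus be counted as soon as $\sigma\gg T^{-1/2}$. One further weak factor raises the requirement to $\sigma\gg p^{1/3}T^{-1/2}$.

## 5 Conclusion and Discussion

In an autoregression, responses and predictors lie in the same space, so a loading learned on one side can be used to probe the other. This allows factors to be counted far below the spectral noise level, at thresholds determined by the depth. Deciding how many of them are common is harder than counting them, by one step in the sequence $p^{1-1/m}$.

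The results concern rates. The configuration is fixed, and the constants deteriorate near configurations of greater depth. The dimension of $\widehat{\mathcal K}_q$ may be exponential in $\bar r$, and we make no claim about finite-sample performance. Non-Gaussian innovations, weak factors of several different orders, and higher-order VAR models are not treated here.

## Appendix A. Geometry of configurations

### A.1 Proof of Proposition 1

In this proof, $J$ denotes the number in (2.3).

*Step 1.* (Reduction to one example) We have $\mathcal U_{j+1}=\mathcal U_0+B(\mathcal V_j+\Pi_{\mathcal V}\mathcal U_j)$, and $B$ vanishes on $\mathcal V_0\subset\mathcal V_j$. Hence

$$\dim\mathcal U_{j+1}\le\dim\mathcal V_j+\min(\dim\mathcal U_j,\delta).$$

The symmetric bound also holds, so $\dim\mathcal U_j,\dim\mathcal V_j\le r_j$ for every configuration. It therefore suffices to show that, almost everywhere,

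- (a) the form $(z,z')\mapsto z^\top Bz'$ has rank at least $r_{j+1}-r_0$ on $\mathcal K_j$, for $0\le j<J$;
- (b) $\dim(\mathcal U_{J-1}+\mathcal C)>r_{J-1}$ if $d\ge1$.

Indeed, (a) forces equality in the dimension bounds, which gives the depth and (R1). Then (b) gives (R2).

Use words in $B$ applied to the strong singular vectors as spanning sets. Each condition then says that some minor, polynomial in $(O_1,O_2,s)$, is nonzero. Changing the sign of the first column of $O_1$ or $O_2$ preserves $(\mathcal U_0,\mathcal V_0,B)$. We may thus work on the connected analytic manifold $SO(r)^2\times(0,\infty)^r$, where a nonzero analytic function vanishes only on a null set. One example satisfying (a) and (b) is enough.

*Step 2.* (Two pairs of flags) Draw independent uniform flags $\mathcal F_0\subset\dots\subset\mathcal F_J=\mathcal U$ and $\mathcal G_0\subset\dots\subset\mathcal G_J=\mathcal V$ with dimensions $r_j$. Put $\mathcal F_0'=\mathcal F_0$, $\mathcal G_0'=\mathcal G_0$ and

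$$\mathcal F'_{j+1}=\mathcal F_j+\Pi_{\mathcal U}\mathcal G_j,\qquad \mathcal G'_{j+1}=\mathcal G_j+\Pi_{\mathcal V}\mathcal F_j.$$

The following statements hold almost surely. The space $\Pi_{\mathcal U}\mathcal G_j$ has dimension $\min(r_j,\delta)$ and is independent of $\mathcal F_j$, so $\dim\mathcal F'_{j+1}=r_{j+1}$. Given $(\mathcal F_j,\mathcal G_j)$, the space $\mathcal F_{j+1}\cap\mathcal F_j^\perp$ is uniform in $\mathcal U\cap\mathcal F_j^\perp$. It therefore meets $\mathcal U\cap(\mathcal F'_{j+1})^\perp$, which has complementary dimension there, only at zero.

Thus the inner product pairs $\mathcal F_j$ and $\mathcal F_j'$ nondegenerately for every $j$. Block Gram–Schmidt gives biorthogonal bases $(f_a)$ and $(f'_a)$ of $\mathcal U$ whose first $r_j$ members span $\mathcal F_j$ and $\mathcal F_j'$. Construct $(g_a)$ and $(g'_a)$ in $\mathcal V$ in the same way.

*Step 3.* (The example) Take $\mathcal U_0=\mathcal F_0$, $\mathcal V_0=\mathcal G_0$ and $B=\sum_{a>r_0}f_ag_a^\top$. For $a>r_0$ we have $f_a\perp\mathcal U_0$ and $g_a\perp\mathcal V_0$, so this choice is of the form (2.2).

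Since $Bg'_a=f_a$ and $B^\top f'_a=g_a$ for $a>r_0$, induction gives $\mathcal U_j=\mathcal F_j$ and $\mathcal V_j=\mathcal G_j$. The projections of $\mathcal K_j$ onto $\mathcal U$ and $\mathcal V$ are then $\mathcal F'_{j+1}$ and $\mathcal G'_{j+1}$. Now $f_a'^\top Bg'_b=1\{a=b>r_0\}$ proves (a). Condition (b) holds because $\mathcal F_{J-1}$ is a uniform proper subspace of $\mathcal U$. ∎

### A.2 Proof of Theorem 4

Suppose that $B'\Pi_*=B\Pi_*$ and $\Pi_*B'=\Pi_*B$. Since $w(B)\Pi_0$ has range in $\mathcal K_{|w|}$, induction on the length gives

$$w(B')\Pi_0=w(B)\Pi_0\qquad\text{for }|w|\le J-1.\tag{A.1}$$

(i) We use a flat extension, as in the truncated moment problem (Curto and Fialkow, 1996). Set

$$B'=B\Pi_*(\Pi_*B\Pi_*)^+\Pi_*B.$$

Its column and row spaces lie in those of $B$, so $(A_0,B')$ is a configuration. By (R1), $\Pi_*B\Pi_*$ has the row space of $B\Pi_*$ and the column space of $\Pi_*B$. Hence $B'\Pi_*=B\Pi_*$ and $\Pi_*B'=\Pi_*B$.

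Every word of length at most $2J-2$ is $w_1^\top w_2$ with $|w_1|,|w_2|\le J-1$, so (A.1) gives (4.1). Finally,

$$\operatorname{rank}(B')\le\dim\mathcal U_{J-1}-r_0=\dim\mathcal V_{J-1}-r_0<r-r_0,$$

by (R1) and the minimality of $J$.

(ii) By (R2), there is a unit vector $x\in\mathcal U\cap\mathcal U_{J-1}^\perp$ that is not orthogonal to $\mathcal C$. Add a new coordinate with unit vector $\xi$, and set $B'=(I+\xi x^\top)B$. This is a configuration with

$$\mathcal U'=(I+\xi x^\top)\mathcal U,\qquad \mathcal V'=\mathcal V,\qquad \mathcal U'\cap\mathcal V'=\mathcal C\cap x^\perp.$$

It has rank $r$ and common dimension $d-1$.

We have $x^\top B\Pi_*=0$ and $\Pi_*\xi=0$, so (A.1) holds. The recursions (2.1) for $B$ and $B'$ agree through step $J-1$, and the next step gives $\mathcal U'$ and $\mathcal V'$. Thus the depth is $J$. Since $\xi\perp\mathcal K_{J-1}$, the matrices $B$ and $B'$ define the same bilinear form on $\mathcal K_{J-1}$. Together with (A.1), this gives (4.1) for all lengths up to $2J-1$. ∎

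## Appendix B. Analysis of the selection procedure

Write $N_i=\widehat A^{(i)}-A$ and $\mathcal W=\mathcal U+\mathcal V$. By Lemma B.2 below, we may treat the blocks as independent, and $\|N_i\|\le C\sqrt{p/T}$ with probability tending to one. The same lemma gives

$$\|P_1^\top N_iP_2\|=O_P(T^{-1/2})\,\|P_1\|\,\|P_2\|\tag{B.1}$$

whenever $P_1$ and $P_2$ have boundedly many columns and are independent of block $i$.

### B.1 Proof of Theorem 1

The matrix $Q$ has at most $2\bar r3^q$ columns, so (B.1) gives

$$\|\widehat S-Q^\top AQ\|=O_P(T^{-1/2})\tag{B.2}$$

uniformly under Assumption 1. Since $\operatorname{rank}(Q^\top AQ)\le\operatorname{rank}(A)$, Weyl's inequality proves (i).

The proof of (ii) has three steps. The vectors constructed in it may depend on the true parameter. We repeatedly use $T\sigma^2\ge p\beta^2\to\infty$ and $\sqrt{p/T}\le\sigma/\beta=O(1)$.

*Step 1.* (Strong factors) Let $\widehat\Pi$ project onto the leading $\bar r$ left singular vectors of $\widehat A^{(0)}$. For large $C_0$, with probability tending to one,

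$$\|(I-\widehat\Pi)A_0\|\le2\|\widehat A^{(0)}-A_0\|\le\sigma_{r_0}(A_0)/2.$$

Each fixed $v\in\mathcal V_0$ therefore equals $A_0^\top\widehat u$ for some $\widehat u\in\widehat{\mathcal K}_0$ of bounded norm.

By (B.1), the vector $\widehat v=\widehat A^{(1)\top}\widehat u$ satisfies $\|\widehat v\|=O_P(1)$ and $\Pi_{\mathcal W}\widehat v=v+o_P(1)$. As $Bv=0$, this gives $B\widehat v=o_P(1)$. Thus $\widehat A^{(2)}\widehat v=A_0\widehat v+e$, where $e=\sigma B\widehat v+N_2\widehat v$ satisfies

$$\|e\|=O_P(\sigma/\beta),\qquad \|\Pi_{\mathcal W}e\|=o_P(\sigma).$$

As $v$ runs through a basis of $\mathcal V_0$, the vectors $A_0\widehat v\in\mathcal U_0$ converge in probability to a basis of $\mathcal U_0$. Sending them to $\widehat A^{(2)}\widehat v$ defines a linear map $\Psi:\mathcal U_0\to\widehat{\mathcal K}_2$ with

$$\|\Psi-\mathrm{id}\|=O_P(\sigma/\beta),\qquad \|\Pi_{\mathcal W}(\Psi-\mathrm{id})\|=o_P(\sigma).\tag{B.3}$$

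The transposed argument gives such a map on $\mathcal V_0$.

*Step 2.* (Weak factors) We claim that for $0\le j\le J-1$ and each fixed $x\in\mathcal K_j$, there is $\widehat x\in\widehat{\mathcal K}_{j+2}$, depending only on blocks $0,\dots,j+2$, such that

$$\|\widehat x\|=O_P(\beta^{-j}),\qquad \Pi_{\mathcal W}\widehat x=x+o_P(1).\tag{B.4}$$

Step 1 proves this for $j=0$. Given $\widehat x$ at a level $j\le J-2$, define a vector in $\widehat{\mathcal K}_{j+3}$ by

$$\widehat z=\sigma^{-1}\big(\widehat A^{(j+3)}\widehat x-\Psi A_0\widehat x\big)=B\widehat x+\sigma^{-1}N_{j+3}\widehat x-\sigma^{-1}(\Psi-\mathrm{id})A_0\widehat x.$$

Both $A_0$ and $B$ vanish on $\mathcal W^\perp$, so $A_0\widehat x=O_P(1)$ and $B\widehat x=Bx+o_P(1)$. It follows that $\|\widehat z\|=O_P(\beta^{-j-1})$. By (B.1) and (B.3),

$$\Pi_{\mathcal W}\widehat z-Bx=O_P\Big(\frac{\beta^{-j}}{\sigma\sqrt T}\Big)+o_P(1)=O_P(\lambda_{j+1}^{-1/2})+o_P(1)=o_P(1).$$

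The same construction applies to $B^\top x$. Since $\mathcal K_{j+1}=\mathcal K_0+B\mathcal K_j+B^\top\mathcal K_j$, linearity completes the induction.

*Step 3.* (The compressed matrix) The equality $\mathcal U_J=\mathcal U$ implies $\Pi_{\mathcal V}\mathcal K_{J-1}=\mathcal V$. By (B.4), there is a $p\times r$ matrix $\widehat X$ with columns in $\widehat{\mathcal K}_{J+1}\subset\widehat{\mathcal K}_q$ such that $V^\top\widehat X=I_r+o_P(1)$ and $\|\widehat X\|=O_P(\beta^{1-J})$. Writing $V^\top\widehat X=(V^\top Q)(Q^\top\widehat X)$, and arguing symmetrically for $U$, we obtain

$$\sigma_r(V^\top Q)^{-1}+\sigma_r(U^\top Q)^{-1}=O_P(\beta^{1-J}).\tag{B.5}$$

Now $Q^\top AQ=(Q^\top U)(U^\top AV)(V^\top Q)$ and $\sigma_r(A)\ge\sigma/C$. Hence

$$\sigma_r(Q^\top AQ)^{-1}=O_P(\sigma^{-1}\beta^{2-2J})=O_P\big(\sqrt{T/\lambda_{2J-1}}\big).\tag{B.6}$$

Together with (B.2), this proves (ii). ∎

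### B.2 Proof of Theorem 2

If $\lambda_{2J}\ge1$, then $\lambda_{2J-1}\ge p^{1/(2J)}$. Theorem 1 therefore gives $\mathbb P(\widehat r=r)\to1$, and we work on this event.

By (B.2), (B.6) and Wedin's theorem, the angle between the leading $r$-dimensional right singular space of $\widehat S$ and the row space of $Q^\top AQ$ tends to zero. The latter is also the row space of $AQ$. Thus $\sigma_r(AM)\ge(1-o_P(1))\sigma_r(AQ)$, and (B.5) gives

$$\sigma_r(AM)^{-1}=O_P(\ell),\qquad \ell=\sigma^{-1}\beta^{1-J}.$$

The same holds for $A^\top L$.

The $\widehat c_i$ are unchanged when $M$ and $L$ are multiplied on the right by invertible matrices. We may therefore normalize them so that $AM=U$ and $A^\top L=V$, with $\|M\|+\|L\|=O_P(\ell)$. Then $Z_i=[U\ V]+E_i$, where $\|E_1\|=O_P(\ell\sqrt{p/T})$. By (B.1),

$$\|[U\ V]^\top E_i\|=O_P(\ell/\sqrt T),\qquad \|E_1^\top E_2\|=O_P(\ell^2\sqrt p/T).$$

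Since $\ell^2/T\le(p\beta^{2J})^{-1}$, both bounds are $O_P(\lambda_{2J}^{-1/2})$. So $\widehat G$ is within this distance of $[U\ V]^\top[U\ V]$, whose diagonal blocks are identities. The conclusions follow. ∎

### B.3 Auxiliary lemmas

**Lemma B.1.** *Let $n\ge p$, and let $(y_0,\dots,y_n)$ be a centered Gaussian vector in $\mathbb R^{p(n+1)}$ whose covariance has bounded operator norm. With probability at least $1-Ce^{-p}$, both $\sum_{t=1}^ny_{t-1}y_{t-1}^\top$ and $\sum_{t=1}^ny_ty_{t-1}^\top$ are within $C\sqrt{pn}$ of their means in operator norm. Moreover, $\mathbb E\|[y_0\cdots y_n]\|^8\le Cn^4$.*

*Proof.* Evaluated between two unit vectors, either sum is a quadratic form in a standard Gaussian vector. Its matrix has bounded norm and rank at most $n$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), a deviation of size $x$ has probability at most $2\exp\{-\min(x^2/n,x)/C\}$. Take a union bound over two $1/4$-nets of size at most $9^p$. The moment bound follows from the same net argument with Gaussian tails. ∎

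**Lemma B.2.** *Uniformly under Assumption 1, for $T\ge C_0p$:*

*(i) the joint law of the blocks is within $o(1)$ of the product of their marginals in total variation;*

*(ii) $\|N_i\|\le C\sqrt{p/T}$ with probability tending to one;*

*(iii) $a^\top N_ib=O_P(T^{-1/2})$, uniformly over deterministic unit vectors $a$ and $b$.*

*Proof.* Let $\Gamma=\operatorname{var}(y_t)$, so that $\kappa^{-1}I\preceq\Gamma\preceq CI$.

(i) By the Markov property, the Kullback–Leibler divergence between the two laws is $q+3$ times the mutual information of $y_0$ and $y_n$. This information is $-\frac12\log\det(I-RR^\top)$, where $R=\Gamma^{-1/2}A^n\Gamma^{1/2}$ has bounded rank and vanishing norm. Apply Pinsker's inequality.

(ii) The stacked series has bounded covariance because $\sum_h\|A^h\|\le C$. Let $\widehat\Gamma_0$ and $\widehat\Gamma_1$ be the two sums in Lemma B.1 divided by $n$. Then $N_i=(\widehat\Gamma_1-A\widehat\Gamma_0)\widehat\Gamma_0^{-1}$. With probability tending to one, the first factor has norm at most $C\sqrt{p/n}$ and $\widehat\Gamma_0\succeq(2\kappa)^{-1}I$.

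(iii) Least squares is equivariant under $y_t\mapsto\Sigma^{-1/2}y_t$, so assume $\Sigma=I$. Let $x_t$ be the coordinates of $y_t$ in $\mathcal U+\mathcal V+\operatorname{span}(a,b)$. The remaining coordinates $z_t$ are standard Gaussian white noise, independent of $(x_t)$.

Let $X$ collect the lagged $x_t$ in the block and let $E$ collect the innovations of $x_t$. Let $P$ project onto the orthogonal complement in $\mathbb R^n$ of the row space of the lagged $z_t$. By partitioned regression, the relevant block of $N_i$ is

$$EPX^\top(XPX^\top)^{-1}.$$

The inverse is a principal submatrix of $(n\widehat\Gamma_0)^{-1}$, so its norm is $O_P(n^{-1})$.

The projector $P$ is uniformly distributed and independent of $(X,E)$. For unit vectors $f$ and $g$, the variable $f^\top Pg$ has mean $n^{-1}\operatorname{tr}(P)f^\top g$ and variance $O(n^{-1})$, by the beta law and polarization. The rows of $X$ and $E$ have norms $O_P(\sqrt n)$. Hence

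$$EPX^\top=n^{-1}\operatorname{tr}(P)\,EX^\top+O_P(\sqrt n)=O_P(\sqrt n),$$

because the entries of $EX^\top$ are martingale sums with variance $O(n)$. ∎

## Appendix C. Comparison of rotated models

### C.1 Proof of Theorem 3

In every case of the theorem, $\beta=\sigma\sqrt{T/p}\to0$ and $\sigma\le\beta$ for large $p$. The proof has four steps.

*Step 1.* (Two mixtures) Embed the configurations so that $\mathcal K_0$ is spanned by the first $s$ coordinates of $\mathbb R^p$, and put $\nu=p-s$. Let $O$ be Haar distributed on

$$\mathbb G=\{\operatorname{diag}(I_s,O'):O'\in SO(\nu)\}.$$

These rotations fix $A_0$. Given $O$, generate $Y=[y_0\cdots y_T]$ with $A=A_0+\sigma X$, where $X=OBO^\top$.

Let $\Gamma_*$ be the stationary covariance under $A_0$. The stationary covariance under $A$ differs from it by a matrix of bounded rank and norm $O(\sigma)$. Drawing $y_0$ from $N(0,\Gamma_*)$ therefore changes the law of $Y$ by $O(\sigma)$ in total variation. Denote the resulting mixture by $\mathbb Q$, and its analogue for $B'$ by $\mathbb Q'$. The Pinsker and Bretagnolle–Huber inequalities (Tsybakov, 2009, Section 2.4) give

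$$\mathcal R(B,B')\ge\max\big\{1-\sqrt{\mathrm{KL}/2},\ \tfrac12e^{-\mathrm{KL}}\big\}-O(\sigma),\qquad \mathrm{KL}=\mathrm{KL}(\mathbb Q\|\mathbb Q').\tag{C.1}$$

*Step 2.* (Reduction to scores) Write $\operatorname{Ent}(g^2)=\mathbb E(g^2\log g^2)-\mathbb Eg^2\log\mathbb Eg^2$. The standard Gaussian measure satisfies $\operatorname{Ent}(g^2)\le2\mathbb E\|\nabla g\|^2$. Haar measure on $SO(\nu)$, with the Frobenius metric, satisfies the same inequality with constant $C/\nu$ (Meckes, 2019, Theorem 5.16). These inequalities tensorize.

Under $\mathbb Q'$, the data are a smooth function of $O$ and of the standard Gaussian vector $(\Gamma_*^{-1/2}y_0,\varepsilon_1,\dots,\varepsilon_T)$. The derivative in the Gaussian vector has bounded norm, since $\sum_h\|A^h\|\le C$. Along the curve $e^{u\Omega}O$ in $\mathbb G$, the derivative at $u=0$ satisfies

$$\dot y_0=0,\qquad \dot y_t=A\dot y_{t-1}+\sigma[\Omega,X]y_{t-1},$$

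where $[\Omega,X]=\Omega X-X\Omega$. Hence $\|\dot Y\|_{\rm F}\le C\sigma\|Y\|\,\|\Omega\|_{\rm F}$.

Let $f=\log(d\mathbb Q/d\mathbb Q')$. Applying the tensorized inequality to $e^{f(Y)/2}$ yields

$$\mathrm{KL}\le C\,\mathbb E_{\mathbb Q}\Big[\big(1+\sigma^2\|Y\|^2/p\big)\,\|\nabla f(Y)\|_{\rm F}^2\Big].\tag{C.2}$$

The next step shows in particular that $f$ is smooth and that the right-hand side is finite.

*Step 3.* (Scores as posterior means) Define

$$S_1=\sum_{t=1}^Ty_{t-1}(y_t-A_0y_{t-1})^\top,\quad S_2=\sum_{t=1}^Ty_{t-1}y_{t-1}^\top,\quad H_1=\frac{S_1}{\sqrt{pT}},\quad H_2=-\frac{S_2}{2T}.$$

Given $O$, the likelihood ratio with respect to the model $A_0$ is $e^{ph(X)}$, where

$$h(X)=\beta\operatorname{tr}(XH_1)+\beta^2\operatorname{tr}(X^\top XH_2).\tag{C.3}$$

For a function $\phi$ of $X$, let

$$\langle\phi\rangle=\frac{\int\phi(OBO^\top)\,e^{ph(OBO^\top)}\,dO}{\int e^{ph(OBO^\top)}\,dO}.$$

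Define $\langle\phi\rangle'$ with $B'$ in place of $B$, and put $\Delta\phi=\langle\phi\rangle-\langle\phi\rangle'$. The derivative of $f$ in a direction $\dot Y$ is

$$\sigma\,\Delta\operatorname{tr}(X\dot S_1)-\tfrac12\sigma^2\,\Delta\operatorname{tr}(X^\top X\dot S_2),\qquad\text{with}\quad \|\dot S_i\|_{\rm F}\le C\|Y\|\,\|\dot Y\|_{\rm F}.$$

Thus $\|\nabla f\|_{\rm F}\le C\sigma\|Y\|$ always. On the event $\mathcal A=\{\|H_1\|+\|H_2\|\le C_1\}$, Lemma C.1 below and $\sigma\le\beta$ improve this to

$$\|\nabla f\|_{\rm F}\le C\sigma\|Y\|\,(p^{-1/2}+\beta^{m-1}).\tag{C.4}$$

*Step 4.* (Conclusion) Given $O$, the mean of $S_1$ has norm at most $C\sigma T\le C\sqrt{pT}$, and that of $S_2$ has norm at most $CT$. For a large $C_1$, Lemma B.1 therefore gives $\mathbb Q(\mathcal A^c)\le Ce^{-p}$ and $\mathbb E_{\mathbb Q}\|Y\|^8\le CT^4$.

Substitute into (C.2), using $\sigma^2T=p\beta^2$ and the Cauchy–Schwarz inequality on $\mathcal A^c$. This gives

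$$\mathrm{KL}\le Cp\beta^2\big(p^{-1}+\beta^{2m-2}+e^{-p/2}\big)\le C(\beta^2+\lambda_m).$$

The first two conclusions follow from (C.1). For the last one, the second part of Lemma C.1 removes $\beta^{m-1}$ from (C.4), so that $\mathrm{KL}\le C\beta^2\to0$. ∎

### C.2 Auxiliary lemma

A *loop of degree $j$* is a function

$$\phi(X)=\operatorname{tr}(X_1M_1X_2M_2\cdots X_jM_j),\qquad X_i\in\{X,X^\top\},$$

where the coefficients $M_i$ are fixed $p\times p$ matrices. Let $D_j$ be the supremum of $|\Delta\phi|$ over loops of degree $j$ in which all $\|M_i\|\le1$ and one *marked* coefficient has Frobenius norm at most one. Since $X$ has bounded rank and norm, $D_j\le C^j$.

**Lemma C.1.** *In (C.3), let $H_1$ and $H_2$ be any matrices of norm at most $C_1$, and let $\beta\le1$. If (4.1) holds, then*

$$D_1+\beta D_2\le C(p^{-1/2}+\beta^{m-1}).$$

*If $B\Pi_0=\Pi_0B=0$, $B'=0$ and $\beta$ is sufficiently small, then $D_1+D_2\le Cp^{-1/2}$.*

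*Proof.* Put $\Pi=I-\Pi_0$, and let $\Omega$ range over the matrices $e_ae_b^\top-e_be_a^\top$ with $s<a<b\le p$, where $e_a$ are the coordinate vectors. For all matrices $P$ and $R$, direct summation gives

$$\sum_\Omega\operatorname{tr}(\Omega P\Omega R)=\operatorname{tr}(\Pi P^\top\Pi R)-\operatorname{tr}(\Pi P)\operatorname{tr}(\Pi R),\tag{C.5}$$

$$\sum_\Omega\operatorname{tr}(\Omega P)\operatorname{tr}(\Omega R)=\operatorname{tr}\{\Pi P\Pi(R^\top-R)\}.\tag{C.6}$$

*Step 1.* (Integration by parts) Let $\phi=\operatorname{tr}G$, where $G=X_1M_1\cdots X_jM_j$, be a loop as in the definition of $D_j$. Suppose that

$$M_j=M_j\Pi\quad\text{and}\quad\operatorname{tr}M_j=0.\tag{C.7}$$

Let $\partial_\Omega$ be the derivative along $e^{u\Omega}O$. Then $\partial_\Omega X_i=[\Omega,X_i]$ and $\partial_\Omega h=\operatorname{tr}(\Omega Z)$, where

$$Z=\beta[X,H_1]+\beta^2[X^\top X,H_2].$$

Invariance of Haar measure gives

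$$\sum_\Omega\big\langle\partial_\Omega\operatorname{tr}(\Omega G)+p\operatorname{tr}(\Omega G)\operatorname{tr}(\Omega Z)\big\rangle=0.$$

The derivative is a sum of $2j$ terms $\pm\operatorname{tr}(\Omega P\Omega R)$. Here $G=PR$ is cut immediately before a factor $X_i$, with a plus sign, or immediately after it, with a minus sign.

Apply (C.5) to each term. A trace containing some $X_i$ is bounded independently of $p$, so only two cuts can contribute at order $p$. The cut $P=I$ contributes $-\nu\operatorname{tr}(\Pi G)=-\nu\phi$. The cut $R=M_j$ contributes a multiple of $\operatorname{tr}(\Pi M_j)=0$. Using (C.6) for the remaining sum, we get

$$\langle\phi\rangle=\frac p\nu\,\big\langle\operatorname{tr}\{\Pi G\Pi(Z^\top-Z)\}\big\rangle+O(C^j/p).$$

The trace on the right consists of four loops of degree $j+1$ multiplied by $\beta$, and four of degree $j+2$ multiplied by $\beta^2$. Their coefficients have bounded norms, and the marked one still has bounded Frobenius norm. The same identity, with the same coefficients, holds for $\langle\cdot\rangle'$. Subtracting gives

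$$|\Delta\phi|\le C^jp^{-1}+C(\beta D_{j+1}+\beta^2D_{j+2}),\tag{C.8}$$

with $C$ independent of $j$. Loops can be cyclically rotated and transposed. So (C.8) holds whenever any one coefficient, or its transpose, satisfies (C.7).

*Step 2.* (Reduction to invariant loops) For a matrix $M$, set

$$\mu(M)=\operatorname{tr}(\Pi M)/\nu,\qquad \overline M=\Pi_0M\Pi_0+\mu(M)\Pi.$$

The map $M\mapsto\overline M$ increases neither the operator norm nor the Frobenius norm, and

$$M-\overline M=(M-\mu(M)I)\Pi+\Pi M\Pi_0.$$

The first summand satisfies (C.7), and so does the transpose of the second. Their norms are at most twice those of $M$. In an arbitrary loop we can therefore replace the $M_i$ by $\overline M_i$ one at a time. Each replacement changes $\Delta\phi$ by at most a constant multiple of the bound in (C.8).

All $\overline M_i$ commute with $\mathbb G$. The resulting loop $\overline\phi$ does not depend on $O$, so $\Delta\overline\phi=\overline\phi(B)-\overline\phi(B')$.

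*Step 3.* (Matching words) Let $j<m$. The marked coefficient $M$ has $|\mu(M)|\le\nu^{-1/2}$, so $\overline M$ can be replaced by $\Pi_0M\Pi_0$ at a cost of $Cp^{-1/2}$. Write each other coefficient as

$$\overline M_i=\mu(M_i)I+\Pi_0(M_i-\mu(M_i)I)\Pi_0,$$

and expand. Every term contains $\Pi_0$. It is therefore the trace of a product of fixed matrices and blocks $\Pi_0w(B)\Pi_0$ with $|w|\le j$. By (4.1), it is unchanged when $B'$ replaces $B$. Consequently,

$$D_j\le C\big(p^{-1/2}+\beta D_{j+1}+\beta^2D_{j+2}\big),\qquad 1\le j<m.$$

Since $D_m+D_{m+1}\le C$, downward induction gives $D_j\le C(p^{-1/2}+\beta^{m-j})$ for $j\le m$. This proves the first assertion.

*Step 4.* (No overlap) If $B\Pi_0=\Pi_0B=0$ and $B'=0$, the marked coefficient may be replaced by $\Pi M\Pi$ without changing the loop. This matrix is $\mu(M)\Pi$ plus a matrix satisfying (C.7). One application of (C.8) gives, for every $j$,

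$$D_j\le C^jp^{-1/2}+C(\beta D_{j+1}+\beta^2D_{j+2}),\qquad D_j\le C^j.$$

The sum $\Lambda=\sum_{j\ge1}(2C)^{-j}D_j$ is finite and satisfies $\Lambda\le p^{-1/2}+(2C^2\beta+4C^3\beta^2)\Lambda$. For small $\beta$ it is at most $2p^{-1/2}$, which proves the second assertion. ∎
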